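# Online Rank Aggregation from Distances Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online prediction of rankings of $n$ objects when the true ranking is never shown, and the learner is told only its Kendall tau distance from the prediction. We determine the minimax regret against an adaptive adversary up to universal constants, for every $n$ and every number of trials $T$. It is of order $n^2T$ up to $T=n^2$, of order $n^{8/3}T^{2/3}$ up to $T=n^5$, and of order $n^{7/2}\sqrt{T\ln(2\min\{n,T/n^5\})}$ afterwards. In the middle range, this improves polynomially on the bound given by linear bandit algorithms. The lower bound hides a Condorcet cycle in intransitive dice.

**Keywords:** online learning, rank aggregation, Kendall tau distance, bandit feedback

## 1. Introduction

Rank aggregation asks for a permutation of minimum total distance to some given permutations. The usual distance is the Kendall tau distance $d$, the number of pairs that two permutations order differently. Yasutake, Hatano, Takimoto and Takeda (2012) studied an online version, in which the learner predicts a permutation and then sees the true one. They proved a regret lower bound of $\Omega(n^2\sqrt T)$, which is the right order if running time is ignored.

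We ask how much it matters that the learner sees the true permutation. A user may report how good a recommended ranking was without supplying a ranking of her own. Let $S_n$ be the set of permutations of $[n]$. Trial $t$ now runs as follows.

1. The adversary, who knows the earlier trials, secretly chooses $\sigma_t\in S_n$.
2. The learner predicts $\hat\sigma_t\in S_n$, possibly at random.
3. The learner incurs the loss $\ell_t=d(\sigma_t,\hat\sigma_t)$ and observes only this number.

The *regret* is
$$\mathrm{Reg}=\mathbf E\Big[\sum_{t=1}^T\ell_t-\min_{\sigma\in S_n}\sum_{t=1}^Td(\sigma_t,\sigma)\Big].$$
We prove that, for all $n\ge2$ and $T\ge1$, its minimax value is within universal constant factors of
$$\Gamma(n,T)=\begin{cases}n^2T,&T\le n^2,\\ n^{8/3}T^{2/3},&n^2<T\le n^5,\\ n^{7/2}\sqrt{T\ln(2\min\{n,T/n^5\})},&T>n^5.\end{cases}$$
For example, for small $\varepsilon\ge1/n$, an average regret of $\varepsilon n^2$ takes $\Theta(n^2/\varepsilon^3)$ trials. With full information it takes $\Theta(1/\varepsilon^2)$.

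We first prove the lower bound. The adversary plants a cyclic majority relation that gives no object an advantage in expected rank, so one distance reveals very little about it. Before each trial, the adversary modifies the relation just enough to cancel what the learner has found out.

We then give a matching algorithm, DistRank. It uses the fact that the loss of a uniformly random prediction fluctuates by only $O(n^{3/2})$, although losses range up to order $n^2$. Random predictions are therefore expensive but unusually informative. Table 1 summarizes the bounds.

**Table 1:** Orders of regret when only the distance is observed.

| number of trials | trivial and linear bandit upper bounds | minimax regret (our result) |
|---|---|---|
| $T\le n^2$ | $n^2T$ | $n^2T$ |
| $n^2\le T\le n^5$ | $\min\{n^2T,\ n^{7/2}\sqrt{T\ln n}\}$ | $n^{8/3}T^{2/3}$ |
| $n^5\le T\le n^6$ | $n^{7/2}\sqrt{T\ln n}$ | $n^{7/2}\sqrt{T\ln(2T/n^5)}$ |
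| $T\ge n^6$ | $n^{7/2}\sqrt{T\ln n}$ | $n^{7/2}\sqrt{T\ln n}$ |

Several lines of work are related. Our problem is a linear bandit with $n!$ actions in dimension $\binom n2$. Exponential weights therefore gives regret $O(n^{7/2}\sqrt{T\ln n})$ (Cesa-Bianchi and Lugosi, 2012; Bubeck et al., 2012). Zimmert and Lattimore (2022) extend such bounds to adaptive adversaries, up to a logarithm of $T$. Ailon et al. (2014) study bandits over permutations with losses linear in the positions, which excludes the Kendall tau distance. We know of no earlier lower bound for our problem beyond the one for full information.

Cohen et al. (2017) prove lower bounds for other combinatorial bandits by adding common noise to all coordinates. We borrow this idea, but our noise must itself come from a permutation. The learner can pay to avoid most of it, and this produces the exponent $2/3$ familiar from partial monitoring (Cesa-Bianchi et al., 2006). The closest relative of our adversary that we know is that of Blanchard et al. (2026) for bandit PCA, which adapts a hidden subspace to the learner's actions. Our algorithm combines hierarchical exponential weights (Cesa-Bianchi et al., 2017) with optimistic estimates in the manner of Auer et al. (2002).

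## 2. Preliminaries

The letters $c,C$ denote positive universal constants that may change from line to line. Let $N=\binom n2$. The *sign vector* $s(\sigma)\in\{\pm1\}^N$ has $s_{ij}(\sigma)=1$ if $i$ precedes $j$ in $\sigma$. Vectors in $\mathbb R^N$ are extended by $a_{ji}=-a_{ij}$. Then
$$d(\pi,\sigma)=\tfrac12\big(N-\langle s(\pi),s(\sigma)\rangle\big).$$

Let $H_t=(\hat\sigma_1,\ell_1,\dots,\hat\sigma_{t-1},\ell_{t-1})$. Without loss of generality, the learner draws $\hat\sigma_t$ from a distribution determined by $H_t$.

We need two facts about uniformly random permutations. Both follow by classical methods, and Appendix A gives the proofs.

**Lemma 1.** *Let $s$ be the sign vector of a uniform permutation and $\Sigma=\mathbf E[ss^\top]$. Then $\Sigma\succeq\frac13\mathrm{Id}$, and $y^\top\Sigma y\le n^3$ for every sign vector $y$. Moreover, $\mathbf E\langle a,s\rangle^4\le C(a^\top\Sigma a)^2$ for all $a\in\mathbb R^N$.*

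The distance $G$ between a fixed and a uniform permutation of $l$ objects is a sum of independent variables uniform on $\{0,\dots,j-1\}$, for $j=1,\dots,l$. Its variance is $\omega^2=\sum_j(j^2-1)/12\sim l^3/36$, and Hoeffding's lemma gives
$$\mathbf E\,e^{x(G-\mathbf EG)}\le e^{x^2l^3/8}.\tag{1}$$
Let $\varphi$ be the standard normal density.

**Lemma 2.** *Uniformly over all $w$ for which $\mathbf EG+w\omega$ is an integer,*
$$\omega\Pr\{G=\mathbf EG+w\omega\}=\varphi(w)\big(1+O(l^{-1/2})\big)+O\big(e^{-cl^{1/4}}\big).$$

Finally, we use the transportation inequality of Marton (1986). Any distribution $\rho$ on $\{\pm1\}^L$ can be coupled with the uniform distribution so that the Hamming distance $d_H$ satisfies
$$\mathbf E\,d_H\le\sqrt{\tfrac L2\,\mathrm{KL}(\rho\,\|\,\text{uniform})}.\tag{2}$$

## 3. Lower bound

**Theorem 1.** *For all $n\ge2$, $T\ge1$ and every learner, some adversary forces $\mathrm{Reg}\ge c\,\Gamma(n,T)$.*

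For bounded $n$ this follows from the $\Omega(n^2\sqrt T)$ bound of Yasutake et al. (2012, Theorem 1). We therefore assume that $n$ is sufficiently large.

### 3.1. Hiding a parameter anew in every trial

Let $\mathcal D_\theta$, $\theta\in\{\pm1\}^L$, be distributions on $S_n$. For $\pi\in S_n$, let $I(\pi)$ be the mutual information between a uniform $\theta$ and $d(\sigma,\pi)$, where $\sigma\sim\mathcal D_\theta$. This is what the prediction $\pi$ reveals in the first trial. An adaptive adversary can ensure that it reveals no more in later trials.

**Lemma 3.** *For every learner there is an adversary that draws a uniform $\theta$ at the start, and in trial $t$ draws some $\theta_t$ and then, with fresh randomness, $\sigma_t\sim\mathcal D_{\theta_t}$, such that:*

1. *$\theta_t$ is uniform and independent of $(H_t,\hat\sigma_t)$;*
2. *$\mathbf E\,d_H(\theta,\theta_t)\le\big(\frac L2\sum_{t'=1}^T\mathbf E\,I(\hat\sigma_{t'})\big)^{1/2}$.*

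**Proof.** Suppose the adversary has been defined before trial $t$, and let $\rho_t$ be the law of $\theta$ given $H_t$. Couple $\rho_t$ with the uniform distribution as in (2), and draw $\theta_t$ from this coupling conditionally on $\theta$. Given $H_t$, the vector $\theta_t$ is uniform and $\hat\sigma_t$ is independent of $(\theta,\theta_t)$. This proves the first claim.

By the chain rule and data processing,
$$I(\theta;H_{t+1})-I(\theta;H_t)=I(\theta;\ell_t\mid H_t,\hat\sigma_t)\le I(\theta_t;\ell_t\mid H_t,\hat\sigma_t)=\mathbf E\,I(\hat\sigma_t).$$
Since $\mathbf E\,\mathrm{KL}(\rho_t\|\text{uniform})=I(\theta;H_t)$, the second claim follows from (2) and Jensen's inequality. ∎

### 3.2. The distributions

The construction has positive integer parameters $K\le n^{1/3}$ and $r$, and a weight $0<\lambda\le1/(K^2r)$. The case $K=r=1$ gives everything except the logarithmic factor.

Put $q=\lfloor n/(200K)\rfloor$ and $m=Kq$. Split the objects into blocks $V_1,V_2,V_3$ with $|V_2|=\lfloor n/5\rfloor$ and $|V_3|=3m$. The first two blocks supply coarse and fine noise. The third consists of a set $A$ of $m$ objects and of $m$ *couples* $p=(p^+,p^-)$. Divide $A$ into groups $A_1,\dots,A_K$ of $q$ objects, and the couples into groups $B_1,\dots,B_K$ of $q$ couples.

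**Experiments.** Each *tile* $A_{k'}\times B_k$ has $r$ *experiments*, so there are $J=K^2r$ in all. An experiment has its own signs $a_i$ for $i\in A_{k'}$ and $b_p$ for $p\in B_k$. The parameter $\theta$ lists all these $L=2qJ$ signs.

An experiment orders $V_3$ by increasing scores $U_i\in[-1,1]$. Let $f_2(u)=(3u^2-1)/2$ and $f_3(u)=(5u^3-3u)/2$, both bounded by 1 in absolute value. Relative to independent uniform scores, the experiment has density
$$\prod_{i\in A_{k'}}\big(1+a_if_2(U_i)\big)\prod_{p\in B_k}\Big(1+b_p\,\frac{f_3(U_{p^+})-f_3(U_{p^-})}2\Big).\tag{3}$$
The average of (3) over the signs is 1.

For independent uniform $U,U'$ and $j=2,3$, direct integration gives
$$\begin{aligned}\mathbf E[\operatorname{sgn}(U'-U)f_j(U)]&=-\mathbf E[Uf_j(U)]=0,\\ \mathbf E[\operatorname{sgn}(U'-U)f_2(U)f_3(U')]&=\tfrac1{35}.\end{aligned}\tag{4}$$
By (4) and antisymmetry, the mean of $s_{ip^\pm}$ in the experiment is $\pm a_ib_p/70$ for $(i,p)$ in its tile. All other pairs in $V_3$ have mean zero. The scores thus behave like intransitive dice: the majority relation has cycles, but all objects fare equally against a uniform score.

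**The distribution $\mathcal D_\theta$.** Let $M=\binom{|V_1|}2$. Fix orders $\tau_0,\dots,\tau_M$ of $V_1$ that lead from $\tau_0$ to its reverse by adjacent transpositions. Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes outside $[\frac13,\frac23]$ and has $\psi(\frac12)=1$.

A permutation from $\mathcal D_\theta$ lists $V_1$, then $V_2$, then $V_3$. It orders $V_2$ uniformly, independently of everything else. The other blocks are ordered in one of two ways.

- **(a)** With probability $2/3$, order $V_1$ by $\tau_0$. List $B_1,\dots,B_K$ in this order, and put $A$ before or after all of them by a fair coin. Shuffle the objects within $A$ and within each $B_k$ uniformly.
- **(b)** With probability $1/3$, order $V_1$ by $\tau_j$ for a uniform $j\in\{0,\dots,M\}$. Select at most one experiment, each with probability $\lambda\psi(j/M)$, and use it to order $V_3$. If none is selected, order $V_3$ uniformly.

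**Mean losses.** Let $\Delta(\pi)$ count the pairs whose order is fixed in (a) and reversed by $\pi$. Call $\pi$ *admissible* if $\Delta(\pi)=0$.

For uniform $\theta$, each pair fixed in (a) has mean sign at least $1/3$ in that direction, and every other pair has mean sign zero. So all admissible permutations have the same mean loss $\bar\ell$, and any $\pi$ has mean loss at least $\bar\ell+\Delta(\pi)/3$.

Define two matrices, indexed by $i\in A$ and couples $p$. Let $W_{ip}(\theta)$ be the sum of $a_ib_p$ over the experiments of the tile containing $(i,p)$. Let
$$\chi_{ip}(\pi)=\tfrac12\big(s_{ip^+}(\pi)-s_{ip^-}(\pi)\big),$$
which is $\pm1$ if $i$ lies between the members of $p$, and zero otherwise. For admissible $\pi$,
$$\mathbf E_{\sigma\sim\mathcal D_\theta}\,d(\sigma,\pi)=\bar\ell-\kappa\lambda\langle W(\theta),\chi(\pi)\rangle,\qquad \kappa=\frac{\sum_j\psi(j/M)}{210(M+1)}\ge c.\tag{5}$$

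For any signs $\zeta_p$ and any map $k:A\to\{0,\dots,K\}$, some admissible $\pi$ has
$$\chi_{ip}(\pi)=\zeta_p\,\mathbf 1[p\in B_{k(i)}],\qquad\text{where }B_0=\emptyset.\tag{6}$$
Indeed, for each $k\ge1$ in turn, list one member of each couple of $B_k$ as dictated by $\zeta$, then the objects $i$ with $k(i)=k$, and then the other members. Put the objects with $k(i)=0$ in front of all these.

We also have, for every $\pi$,
$$\sum_{i,p}\chi_{ip}(\pi)^2\le2mq+2K\Delta(\pi).\tag{7}$$
To see this, suppose $i$ separates $x$ couples. Any two of them from different groups contribute a pair to $\Delta$, so $\Delta\ge x(x-q)/2$. Hence $x\le2q+2\Delta/q$, and we sum over $i$.

### 3.3. The information in one distance

Fix $\pi$, and let $d_1,d_2,d_3$ be the contributions to $d(\sigma,\pi)$ from pairs inside $V_1,V_2,V_3$. The rest of the distance is determined by $\pi$. Put $X=d_3-\frac12\binom{3m}2$.

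Write $\mathbf E_e$ for expectation when experiment $e$ orders $V_3$. This is a function of the signs of $e$, and $\operatorname{Var}$ refers to uniform signs. The norm $\|\cdot\|_4$ is the $L^4$ norm under independent uniform scores.

**Lemma 4.** *Let $g$ be twice continuously differentiable, and put $g_j(x)=\sup_{|x'-x|\le n}|g^{(j)}(x')|$. Then*
$$\operatorname{Var}\mathbf E_e\,g(X)\le C\big(n^2\|g_1(X)\|_4^2+n^5\|g_2(X)\|_4^2\big).$$

**Proof.** Write (3) as $\prod_u(1+\theta_u\phi_u)$, where $u$ ranges over the objects of $A_{k'}$ and the couples of $B_k$. The function $F=\mathbf E_e\,g(X)$ is multilinear in the signs, so $\operatorname{Var}F\le\sum_u\mathbf E(\partial_uF)^2$.

Let $\mathbf E^u$ integrate the scores of $u$ uniformly. Then $\partial_uF$ is the mean of $\mathbf E^u[g(X)\phi_u]$ over the other scores. These are independent and uniform once the signs are averaged. By Jensen's inequality,
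$$\mathbf E(\partial_uF)^2\le\mathbf E\big(\mathbf E^u[g(X)\phi_u]\big)^2,$$
with uniform scores on the right.

Now $X=-\frac12\sum_{i<j}s_{ij}(\pi)\operatorname{sgn}(U_j-U_i)$. Write $X=X'+Y$, where $Y$ collects the terms involving $u$, so that $|Y|\le n$. Since $\mathbf E^u\phi_u=0$, Taylor's theorem gives
$$\mathbf E^u[g(X)\phi_u]=g'(X')\,\mathbf E^u[Y\phi_u]+O\big(n^2\,\mathbf E^ug_2(X)\big).$$
By the first line of (4), $\mathbf E^u[Y\phi_u]$ is a sum of bounded mean-zero functions of the individual scores outside $u$. The term inside a couple vanishes for the same reason. Thus $\|\mathbf E^u[Y\phi_u]\|_4^2\le Cn$.

Using $|g'(X')|\le g_1(X)$ and Cauchy–Schwarz, we get
$$\mathbf E(\partial_uF)^2\le C\big(n\|g_1(X)\|_4^2+n^4\|g_2(X)\|_4^2\big).$$
Summing over $u$ proves the lemma. ∎

**Lemma 5.** *For every $\pi\in S_n$,*
$$I(\pi)\le C\Big[\frac{\lambda^2r}{Kn^2}+J\Delta(\pi)\Big(\frac{\lambda^2}{n^3}+\frac\lambda{n^{20}}\Big)\Big].$$

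**Proof.** Revealing whether (a) or (b) occurred can only increase the information, and (a) does not depend on $\theta$. So it suffices to consider (b).

Let $Q$ be the law of $d_1$. Let $P$ be the law of $d_2+d_3$ when $V_3$ is ordered uniformly, and $P+\mu_e$ its law in experiment $e$. For uniform $\theta$, the signed measures $\mu_e$ are independent and have mean zero. Let $D(j)$ be the distance between $\pi$ and $\tau_j$ on $V_1$. Given $\theta$, the law of $d_1+d_2+d_3$ is
$$Q*P+\lambda\,\nu*\sum_e\mu_e,\qquad \nu(y)=\frac1{M+1}\sum_{j:D(j)=y}\psi(j/M).\tag{8}$$

Write $\|\mu\|_P^2=\sum_y\mu(y)^2/P(y)$. Cauchy–Schwarz gives
$$\|\nu'*\mu\|_{Q*P}\le\|\nu'\|_Q\,\|\mu\|_P\tag{9}$$
for any signed measures $\nu',\mu$.

*Step 1: the coarse noise is smooth unless $\pi$ pays to spoil it.* Let $D_0=D(0)\le\Delta(\pi)$. Write $\nu=\nu_0+\nu_1$, where $\nu_0(y)=\psi(y/M)/(M+1)$ if $D_0\le M/6$, and $\nu_0=0$ otherwise. We claim that
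$$\|\nu_1\|_Q^2\le\|\nu_1\|_1\le C\Delta(\pi)/n^2.\tag{10}$$
If $D_0>M/6$, this follows from $0\le\nu\le Q$.

Otherwise, $D(j)$ moves from $D_0$ to $M-D_0$ in unit steps, and $|D(j)-j|\le D_0$ by the triangle inequality. So $Q\ge1/(M+1)$ on $[D_0,M-D_0]$, which implies $|\nu_1|\le Q$ and the first inequality. For each $y$ in this interval choose one $j$ with $D(j)=y$. It satisfies $|\psi(j/M)-\psi(y/M)|\le CD_0/M$. Only $2D_0$ values of $j$ are not chosen, which gives the second inequality.

*Step 2: the smooth part.* Suppose $D_0\le M/6$. Our block sizes give $0\le d_2+d_3\le M/6$. Hence $\nu_0*\mu_e$ is supported on $[M/3,5M/6]$, where $Q*P\ge1/(M+1)$. For fixed $y$,
$$(M+1)(\nu_0*\mu_e)(y)=\mathbf E_e\,g(X)-\mathbf E\,g(X),$$
where $g(X)$ is the average of $\psi((y-d_2-d_3)/M)$ over $d_2$. This function has $|g'|\le Cn^{-2}$ and $|g''|\le Cn^{-4}$.

Apply Lemma 4 to $g(x)-g'(0)x$. Since $\|X\|_4\le Cn^{3/2}$, the resulting variance is $O(n^{-3})$. For the linear term, $\mathbf E_eX=-\frac1{70}\sum a_ib_p\chi_{ip}$, summed over the tile of $e$, and the products $a_ib_p$ are orthonormal. Using (7) and $K^3\le n$, we obtain
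$$\mathbf E\Big\|\nu_0*\sum_e\mu_e\Big\|_{Q*P}^2\le C\Big(\frac r{n^4}\sum_{i,p}\chi_{ip}^2+\frac J{n^3}\Big)\le C\Big(\frac r{Kn^2}+\frac{J\Delta(\pi)}{n^3}\Big).\tag{11}$$
This also holds when $\nu_0=0$.

*Step 3: the fine noise.* Let $\omega^2\asymp n^3$ be the variance of $d_2$. Our block sizes give $(3m)^3\le\omega^2/8$. Write a value of $d_2+d_3$ as its mean under $P$ plus $z\omega$, and call it *central* if $|z|\le\ln n$. Let $\mu_e'$ be the restriction of $\mu_e$ to central values, and $\mu_e''=\mu_e-\mu_e'$. By (1),
$$\mathbf E\|\mu_e''\|_1\le2P(\text{not central})\le n^{-20}.\tag{12}$$

For a central value $y$, put $g(x)=\exp(zx/\omega-x^2/(2\omega^2))$ and $F=\mathbf E_e\,g(X)$. Lemma 2, applied to $d_2$, gives
$$(P+\mu_e)(y)=\frac{\varphi(z)}\omega\Big(F+O\big(n^{-1/2}(F+1)\big)\Big).$$
Jensen's inequality gives $\mathbf EF\ge\exp(-\mathbf EX^2/(2\omega^2))\ge\frac12$. Hence $P(y)\ge\varphi(z)/(4\omega)$.

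By (1), $\mathbf EF^2\le\|e^{zX/\omega}\|_4^2\le e^{z^2/8}$. Also, $g_j(x)\le C(1+|z|)^j\omega^{-j}e^{zx/\omega}$ for $j=1,2$. Lemma 4 therefore gives $\operatorname{Var}F\le C(1+|z|)^4e^{z^2/8}/n$. Consecutive values of $z$ differ by $1/\omega$, so
$$\mathbf E\|\mu_e'\|_P^2\le\frac Cn\sum_z\frac{\varphi(z)}\omega(1+|z|)^4e^{z^2/8}\le\frac Cn.\tag{13}$$

*Step 4: from these norms to information.* If $P_0$ and $P_1=P_0+\alpha+\alpha'$ are distributions with $P_1\le e^nP_0$, then
$$\mathrm{KL}(P_1\|P_0)\le4\|\alpha\|_{P_0}^2+2n\|\alpha'\|_1.$$
Indeed, $(1+x)\ln(1+x)-x\le\min\{x^2,n|x|\}$ for $-1\le x\le e^n-1$. Use the first bound where $|\alpha|\ge|\alpha'|$, and the second elsewhere.

Take $P_0=Q*P$ and let $P_1$ be the law (8). The density (3) is at most $2^{2q}\le e^n$, so the hypothesis holds. Put
$$\alpha=\lambda\sum_e(\nu_0*\mu_e+\nu_1*\mu_e'),\qquad\alpha'=\lambda\sum_e\nu_1*\mu_e''.$$
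We have $I(\pi)\le\mathbf E\,\mathrm{KL}(P_1\|P_0)$. The $\mu_e'$ are independent and centered, so their expected squared norms add. The lemma now follows from (9)–(13). ∎

### 3.4. Proof of Theorem 1

Use the adversary of Lemma 3. The learner's expected cumulative loss is at least $T\bar\ell+\frac13\sum_t\mathbf E\Delta(\hat\sigma_t)$, while that of a fixed admissible permutation is $T\bar\ell$. Hence $\sum_t\mathbf E\Delta(\hat\sigma_t)\le3\,\mathrm{Reg}$.

Let $\beta=\max_t\mathbf E\,d_H(\theta,\theta_t)/L$. Since $L\ge cnKr$, Lemmas 3 and 5 give
$$\beta^2\le C\Big(\frac{\lambda^2T}{K^2n^3}+\frac{\lambda^2K\,\mathrm{Reg}}{n^4}+\frac{\lambda K\,\mathrm{Reg}}{n^{20}}\Big).\tag{14}$$
Below, $\delta>0$ is a sufficiently small universal constant.

**The bound without the logarithm.** Take $K=r=1$ and
$$\lambda=\delta\min\{1,\ (n^2/T)^{1/3},\ (n^3/T)^{1/2}\}.$$
We show that $\mathrm{Reg}\ge c\lambda n^2T$. We may assume $\mathrm{Reg}\le\lambda n^2T$, and then (14) gives $\beta\le1/16$.

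For $\theta=(a,b)$, choose $\pi$ by (6), with $\zeta=b$ and with $k(i)=1$ exactly when $a_i=1$. Then $\mathbf E\langle W(\theta),\chi(\pi)\rangle=m^2/2$. With $\pi$ fixed, changing one sign in the argument of $W$ changes this inner product by at most $2m$. So
$$\mathbf E\langle W(\theta_t),\chi(\pi)\rangle\ge m^2/2-4\beta m^2\ge m^2/4.$$
Since $\pi$ depends only on $\theta$, (5) gives $\mathrm{Reg}\ge\kappa\lambda Tm^2/4$. Thus
$$\mathrm{Reg}\ge c\min\{n^2T,\ n^{8/3}T^{2/3},\ n^{7/2}\sqrt T\}.\tag{15}$$

**The logarithm.** Let $T>n^5$ and $K=\lfloor\min\{n,T/n^5\}^{1/7}\rfloor$. If $K<2^{10}$, then (15) suffices. Otherwise take $r=q$ and $\lambda=\delta K\sqrt{n^3/T}$, which satisfies $\lambda K^2r\le1$. We may assume $\mathrm{Reg}\le n^{7/2}\sqrt{T\ln K}$, and then (14) gives $\beta^2\le C\delta$.

We first show that $\overline W=\frac1T\sum_tW(\theta_t)$ has many large entries. On one tile, $W(\theta)=ab^\top$ and $W(\theta_t)=a'b'^\top$, where each factor is a uniform $q\times q$ sign matrix. Such a matrix has $\mathbf E\|a\|_{\rm op}^2\le Cq$ (Vershynin, 2018, Theorem 4.4.5). Moreover,
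$$\|a'b'^\top-ab^\top\|_F\le\|a'-a\|_F\|b\|_{\rm op}+\|a'\|_{\rm op}\|b'-b\|_F.$$
Summing over tiles, applying Cauchy–Schwarz and averaging over $t$ gives
$$\mathbf E\sum_{i,p}|\overline W_{ip}-W_{ip}(\theta)|\le C\sqrt\beta\,m^2\sqrt q.$$
The Paley–Zygmund inequality gives $\Pr\{|W_{ip}(\theta)|\ge\sqrt q/2\}\ge3/16$. Call an entry *large* if $|\overline W_{ip}|\ge\sqrt q/4$. For small $\delta$, the expected fraction of large entries is at least $1/8$.

Call a row *good* if at least $1/16$ of its entries are large. The expected number of good rows is at least $m/16$. In a good row, at least $K/32$ of the groups $B_k$ contain at least $q/32$ large entries. For such a row and independent uniform signs $\zeta_p$,
$$\mathbf E_\zeta\max_{0\le k\le K}\sum_{p\in B_k}\zeta_p\overline W_{ip}\ge cq\sqrt{\ln K}.$$
To see this, note that the left side is convex and even in each entry, and hence nondecreasing in its absolute value. We may therefore replace $\lceil q/32\rceil$ large entries in each of these groups by $\sqrt q/4$, and all other entries by zero. It remains to use the standard fact that the maximum of $K'$ independent sums of $q'$ random signs has mean at least $c\sqrt{q'\ln K'}$ when $2\le K'\le q'$.

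By (6), it follows that
$$\mathbf E\max_{\pi\text{ admissible}}\langle\overline W,\chi(\pi)\rangle\ge cmq\sqrt{\ln K}.$$
The vectors $s(\sigma_t)-\mathbf E_{\sigma\sim\mathcal D_{\theta_t}}s(\sigma)$ are martingale differences, so their sum has expected norm at most $\sqrt{NT}$. Replacing the actual losses by the means (5), simultaneously for all $\pi$, thus costs at most $N\sqrt T$ in expectation. Therefore
$$\mathrm{Reg}\ge c\lambda Tmq\sqrt{\ln K}-N\sqrt T\ge cn^{7/2}\sqrt{T\ln K}\ge c\,\Gamma(n,T).\qquad∎$$

## 4. Our algorithm

DistRank learns a permutation from coarse to fine. Let $h=\lceil\log_2n\rceil$. For $0\le k\le h$, a *node of level $k$* is a class of permutations that share the map
$$i\mapsto\lfloor(\sigma(i)-1)/2^{h-k}\rfloor,$$
where $\sigma(i)$ is the position of $i$. There are at most $2^{kn}$ such nodes. Within one of them, all but at most $n^22^{-k}$ coordinates of the sign vector are constant.

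Given a parameter $k_0$, form a tree whose root has the nodes of level $k_0$ as children. Below them, nodes of consecutive levels are joined by inclusion, and the leaves are single permutations. Every internal node keeps weights on its children. Let $x_{t,v}$ be the mean sign vector of the leaf reached from $v$ by repeatedly choosing a child in proportion to its weight at trial $t$.

> **Algorithm 1** DistRank, with parameters $\gamma$ and $k_0$
>
> 1. Set all weights to 1.
> 2. For $t=1,\dots,T$:
>    - (a) With probability $\gamma$, *explore* by predicting a uniform permutation. Otherwise, predict the leaf reached from the root.
>    - (b) Observe $\ell_t$ and form the estimates (16).
>    - (c) At every internal node, update the weights of the children by (18).

### 4.1. Derivation of the update

Write $y_t=s(\sigma_t)$ and $s_t=s(\hat\sigma_t)$. The learner knows $\langle s_t,y_t\rangle=N-2\ell_t$. Let $\mathbf E_t$ denote expectation given the earlier trials and $\sigma_t$. The matrix $\Sigma_t=\mathbf E_t[s_ts_t^\top]\succeq\gamma\Sigma$ is also known to the learner. We use two unbiased estimates of $y_t$:
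$$\hat y_t=\frac{\mathbf 1[\text{explore}]}\gamma\langle s_t,y_t\rangle\Sigma^{-1}s_t,\qquad\tilde y_t=\langle s_t,y_t\rangle\Sigma_t^{-1}s_t.\tag{16}$$
The second is the usual estimate for linear bandits. For the first, Cauchy–Schwarz and Lemma 1 give
$$\mathbf E_t\langle x,\hat y_t\rangle^2\le\frac C\gamma(y_t^\top\Sigma y_t)(x^\top\Sigma^{-1}x)\le\frac{C_0n^3}\gamma\|x\|_2^2\tag{17}$$
for a universal constant $C_0$.

Each child $u$ of a node $v$ has a gain $g_t(u)$, an unbiased estimate $Z_t(u)$, and a known bound $\Lambda_t(u)\ge\mathbf E_tZ_t(u)^2$. These and two parameters $\Lambda,D$ are defined as follows.

| | $v$ of level $k$ | $v$ the root |
|---|---|---|
| $g_t(u)$ | $\langle x_{t,u}-x_{t,v},y_t\rangle$ | $\langle x_{t,u},y_t\rangle$ |
| $Z_t(u)$ | $\langle x_{t,u}-x_{t,v},\hat y_t\rangle$ | $\langle x_{t,u},\tilde y_t\rangle$ |
| $\Lambda_t(u)$ | $4C_0n^52^{-k}/\gamma$ | $N^2x_{t,u}^\top\Sigma_t^{-1}x_{t,u}$ |
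| $\Lambda$ | $4C_0n^52^{-k}/\gamma$ | $2N^3$ |
| $D$ | $(k+1)n$ | $k_0n$ |

The bound $\Lambda_t(u)$ is valid by (17) in the first case, and by $|\langle s_t,y_t\rangle|\le N$ in the second. Put $\eta=\sqrt{D/(T\Lambda)}$, and let $[\,\cdot\,]$ denote truncation to $[-1,1]$. The update is
$$w_{t+1}(u)=w_t(u)\exp\big([\eta Z_t(u)]+2\eta^2\Lambda_t(u)\big).\tag{18}$$
If $k_0=0$, the root has one child and needs no update.

### 4.2. Our analysis

Fix an internal node $v$, and let $p_t$ be the normalized weights of its children, of which there are at most $e^D$. For a child $u$, define
$$R(u)=\sum_t\langle x_{t,u}-x_{t,v},y_t\rangle=\sum_t\big(g_t(u)-\langle p_t,g_t\rangle\big).$$

**Lemma 6.** *Suppose that always $\eta^2\Lambda_t(u)\le1$ for all children $u$, and $\langle p_t,\Lambda_t\rangle\le\Lambda$. Then $\mathbf E\,e^{\eta R(u)/2}\le e^{16D}$ for every child $u$.*

**Proof.** Abbreviate $z=[\eta Z_t(u)]$, $b=\eta^2\Lambda_t(u)\le1$ and $g=g_t(u)$. Then $|\eta g|\le1$, $\mathbf E_tz^2\le b$ and $|\mathbf E_tz-\eta g|\le b$. From $e^{\pm z}\le1\pm z+z^2$ and $e^{2b}\le1+7b$ we get
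$$\mathbf E_te^{\eta g-z-2b}\le1,\qquad\mathbf E_te^{z+2b}\le1+\eta g+30b.$$
Average the second inequality over $p_t$, and iterate both over the trials. This shows that
$$M_1=\frac{e^{\eta\sum_tg_t(u)}}{w_{T+1}(u)}\quad\text{and}\quad M_2=e^{-D-\eta\sum_t\langle p_t,g_t\rangle-30\eta^2T\Lambda}\sum_{u'}w_{T+1}(u')$$
have expectation at most 1. Since $\eta^2T\Lambda=D$, we have $M_1M_2\ge e^{\eta R(u)-31D}$. Cauchy–Schwarz gives $\mathbf E\sqrt{M_1M_2}\le1$, which completes the proof. ∎

**Theorem 2.** *For all $n\ge2$ and $T\ge1$, there is a learner with $\mathrm{Reg}\le C\,\Gamma(n,T)$ against every adversary.*

**Proof.** For $T\le n^2$ any learner will do. Otherwise run DistRank with
$$(\gamma,k_0)=\begin{cases}\big((n^2/T)^{1/3},\ 0\big),&T\le n^5,\\ \big((n^3/T)^{1/2},\ \min\{h,\lceil\log_2(T/n^5)\rceil\}\big),&T>n^5.\end{cases}$$

We first check the hypotheses of Lemma 6. Below the root they follow from $D\le n^2\le T$. The root matters only when $T>n^5$. Then $\gamma\le1/2$ and
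$$\Sigma_t\succeq\tfrac12\sum_up_t(u)x_{t,u}x_{t,u}^\top,$$
so $\langle p_t,\Lambda_t\rangle\le2N^3$. Also, $\Lambda_t(u)\le3N^3/\gamma$ by Lemma 1, so $\eta^2\Lambda_t(u)\le3n^2/(2\gamma T)\le1$.

The nodes $u$ of any one level are updated with the same $\eta$ and $D$, and there are at most $e^D$ of them. Lemma 6 and Jensen's inequality give
$$\mathbf E\max_uR(u)\le\frac2\eta\ln(e^De^{16D})=34\sqrt{DT\Lambda}.$$

Along the path from the root to a permutation $\sigma$, the quantities $R(u)$ sum to $\sum_t\langle s(\sigma)-x_{t,\mathrm{root}},y_t\rangle$. Exploration adds at most $\gamma NT$ to the expected loss. Hence
$$\mathrm{Reg}\le C\Big(\gamma n^2T+n^{7/2}\sqrt{k_0T}+n^3\sqrt{T/\gamma}\sum_{k=k_0}^{h-1}\sqrt{(k+1)2^{-k}}\Big).$$
The last sum is at most $C2^{-k_0/4}$, and it is empty if $k_0=h$.

For $T\le n^5$, the first and third terms are $O(n^{8/3}T^{2/3})$ and the second vanishes. For $T>n^5$, either $k_0=h$ or $2^{k_0}\ge T/n^5$. In both cases the first and third terms are $O(n^{7/2}\sqrt T)$, and the second is $O(\Gamma(n,T))$. ∎

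**Corollary 3.** *The minimax regret of online rank aggregation from distances alone is $\Theta(\Gamma(n,T))$.*

DistRank does not run in polynomial time. The hardness reduction of Yasutake et al. (2012, Theorem 2) applies to any regret bound of the form $\mathrm{poly}(n)\sqrt T$. So no polynomial time learner attains $O(\Gamma(n,T))$ for all $n$ and $T$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5. Conclusions and Future Work

We determined the order of the minimax regret when the learner sees only the Kendall tau distance. Learning begins after about $n^2$ trials. Learning from uniformly random predictions alone is optimal up to about $n^5$ trials, and the general linear bandit bound is tight from $n^6$ trials on.

Two questions remain. (i) Our lower bound uses an adversary that reacts to past predictions. What are the rates when the true permutations are fixed in advance, or drawn independently from one distribution? (ii) Can a polynomial time learner attain the additive term $\Gamma(n,T)$ if it may lose a factor $1+\varepsilon$ against the best permutation?

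## Appendix A. Uniformly random permutations

### A.1. Proof of Lemma 1

We use the decomposition of Hoeffding (1948). Order the objects by independent uniform scores $U_i\in[-1,1]$, and write
$$s_{ij}=\operatorname{sgn}(U_j-U_i)=U_j-U_i+h_{ij}.$$
Then $|h_{ij}|\le1$ and $\mathbf Eh_{ij}^2=1/3$, and $h_{ij}$ has mean zero given either score. With $r_i=\sum_{j\ne i}a_{ij}$,
$$\langle a,s\rangle=-\sum_ir_iU_i+\sum_{i<j}a_{ij}h_{ij}.$$
All terms are orthogonal, so $a^\top\Sigma a=\frac13(\sum_ir_i^2+\|a\|_2^2)$. This gives the first two claims.

The first sum has fourth moment at most $3(\sum_ir_i^2)^2$. In the fourth moment of the second sum, a product of four terms has mean zero if some object occurs in it only once. The remaining patterns of pairs are two doubled edges (possibly equal), a triangle with one doubled edge, and a four-cycle. Up to constant factors, their contributions are bounded by
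$$\|a\|_2^4,\qquad\sum_{i,j}a_{ij}^2\sum_k|a_{ik}a_{kj}|,\qquad\sum_{i,j}\Big(\sum_k|a_{ik}a_{kj}|\Big)^2.$$
Each is $O(\|a\|_2^4)$ by Cauchy–Schwarz. ∎

### A.2. Proof of Lemma 2

We may assume that $l$ is large. For $|w|>l^{1/8}$ the claim follows from (1), so let $|w|\le l^{1/8}$. Let $M_j$ be the moment generating function of the $j$th centered summand of $G$. Fourier inversion gives
$$\Pr\{G=\mathbf EG+w\omega\}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\zeta w\omega}\prod_jM_j(\zeta)\,d\xi,\qquad\zeta=w/\omega+\mathrm i\xi.$$

First let $|\xi|\le c_0/l$ for a small constant $c_0$, and put $u=\omega\xi$. The summands are symmetric and bounded by $l$, so
$$\sum_j\ln M_j(\zeta)=\omega^2\zeta^2/2+O(l^5|\zeta|^4).$$
The integrand is therefore $\exp(-w^2/2-u^2/2+\mathcal E)$, where $|\mathcal E|\le C(w^4+u^4)/l$. For small $c_0$,
$$|e^{\mathcal E}-1|\le C(l^{-1/2}+u^4/l)e^{u^2/4}.$$
So this range contributes $\omega^{-1}\varphi(w)(1+O(l^{-1/2}))$.

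Now let $c_0/l\le|\xi|\le\pi$. For all $j$ we have $|M_j(\zeta)|\le|M_j(\mathrm i\xi)|+O(l^{-3/8})$, and for $j\ge l/2$,
$$|M_j(\mathrm i\xi)|=\left|\frac{\sin(j\xi/2)}{j\sin(\xi/2)}\right|\le1-c.$$
Since $|e^{-\zeta w\omega}|\le1$, this range contributes $O(e^{-cl})$. ∎
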